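# How Many Neurons a Piecewise Polynomial Hidden Layer Needs When It Is Fixed by a Floating-Point Input Format

Claude

*Autonomous unpublished manuscript*

**Abstract:** Kacur's zero-error training method fits N samples with N − 1 hidden neurons whose weights depend only on the input format. This article determines the cost of fixing the hidden biases as well. Inputs are D-dimensional vectors of positive normal floating-point numbers with q mantissas and E exponents. Arithmetic is exact, and the activation belongs to a class of piecewise polynomials containing Heaviside and ReLU. For fixed N, D and q, the least width serving all sets of N samples is Θ(E^α), where α is an integer. For Heaviside and ReLU, α = k when N = 4^k ≤ 2^D. For 2^D ≤ N ≤ 2^(D²), the quantity D + 1 − α is determined up to a constant factor. The value α = D is first reached at N = 2^((1+o(1))D²). In fixed dimension and for large N and E, the joint dependence on N, q and E is determined up to powers of log 2q.

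**Keywords:** zero-error training; lower bound; single hidden layer; floating points; discrete tomography

## 1. Introduction

A single hidden layer network is easiest to train when its hidden layer is known in advance, because only a linear system remains to be solved. Kacur [1] comes close to this situation. His N − 1 hidden neurons share a weight vector computed from the number format, and only their biases depend on the samples. It is natural to ask whether this last dependence can be removed, and how many additional neurons that would take.

The method in [1] handles fixed-point and floating-point inputs alike, by regarding floating-point numbers as a subset of a fine uniform grid. Once the biases are fixed, the two formats behave very differently. On a uniform grid, with N and D fixed, a width linear in the number of values per coordinate suffices (Section 2.3). With floating-point inputs in dimension at least 2k, fitting 4^k samples with Heaviside or ReLU neurons takes Θ(E^k) neurons. For b exponent bits, E^k = N^(b/2).

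This article finds the order of growth in E for all fixed N, D and q, and for the class of activations defined in Section 3. The lower bounds allow arbitrary real weights. They rest on the fact that a linear form is usually dominated by a few of its terms when the inputs have random exponents. The main difficulty is that the dominant terms may cancel, possibly at many scales.

## 2. Related Work

### 2.1. Hidden Layers Fitted to the Samples

Bounds of N − 1 and N hidden neurons appear in [2,3]. For samples in general position, O(⌈N/D⌉) neurons suffice [4,5]. All these layers depend on the samples. Lemma A1 below extends the device in [4,5] of subtracting nearly equal neurons to obtain a function supported on a hyperplane.

### 2.2. Hidden Layers Chosen in Advance

Extreme learning machines [6] use random hidden layers. Rank and eigenvalue bounds for random ReLU layers are given in [7,8]. They concern one given data set and depend on its separation.

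The closest work is by Amir et al. [9], who ask when one layer distinguishes all signed measures with at most n atoms. This is equivalent to linear independence of the hidden outputs on every 2n inputs. On a countable input set, 2n + 1 analytic non-polynomial neurons suffice. Piecewise linear networks fail on every infinite input set and can succeed on finite ones. The present results quantify the finite case for floating-point formats.

### 2.3. Uniform Grids and Discrete Tomography

Berendsohn and Kozma [10, Lemma 4] construct, for fixed N and D, a family of O(V) hyperplanes with the following property. Each point of any N-point subset of {1, …, V}^D lies on a member that avoids the other points. By Lemma A1, O(V) fixed neurons therefore suffice on this grid.

Weighted sets with zero sums along prescribed directions are called switching components; see [11]. Their construction as products of difference operators is classical, as is the use of convex hulls to bound their size. Both ideas are used below.

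### 2.4. Floating-Point Arithmetic

Networks whose operations are rounded are studied in, e.g., [12]. That is a different model. Here, as in the theorem of [1], the inputs have finite precision and the network is evaluated exactly.

## 3. Construction Methods and Lower Bounds for Fixed Hidden Layers

Up to a common scale, the unsigned floating-point numbers of [1, Appendix A] have the form

$$F=F_{q,E}=\{m2^e:\ m,e\in\mathbb Z,\ q\le m<2q,\ 0\le e<E\},$$

where q and E are positive integers. Throughout, D ≥ 2, N ≥ 2, and logarithms are binary.

An activation f is *admissible of degree r* if:

- it has finitely many breakpoints, κ in number, and is a polynomial of degree at most r on each remaining interval;
- two of these pieces differ by a nonzero polynomial of degree exactly r;
- the leftmost piece p₋ and the rightmost piece p₊ are different polynomials.

Examples are Heaviside (r = 0), and ReLU, leaky ReLU and hard tanh (r = 1).

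Let W be the least number of neurons f(w_j·x + b_j) such that **every** set of at most N points of F^D can be given arbitrary real outputs by choosing only the output weights and the output bias.

**Theorem 1.** *Let f be admissible of degree r. There is an integer α = α(N, D, q, r) between 0 and D such that*

$$W=\Theta(E^{\alpha})\qquad(E\to\infty),$$

*with constants depending on f, N, D and q. It has the following properties.*

*(a) If N ≤ 2^D, then*

$$\left\lceil\frac{\lfloor\log N\rfloor-r}{2}\right\rceil\le\alpha\le\left\lceil\frac{\log N}{2}\right\rceil .$$

*In particular, if r ≤ 1 and N = 4^k ≤ 2^D, then α = k. In this case, for all E ≥ 2,*

$$\frac1\kappa\left(\frac{E-1}{2(2k+1)^6}\right)^k\le W\le4(D+1)\bigl(2(D+1)^2q^2E\bigr)^k.\tag{1}$$

*(b) If 2^D ≤ N ≤ 2^(D²) and u = D²/log N, then*

$$D+1-\alpha=\Theta\bigl(\min\{D,\ u\log 2u\}\bigr),$$

*with constants depending only on r.*

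*(c) For fixed r and D → ∞, the least N for which α = D is 2^((1+o(1))D²).*

**Theorem 2.** *Fix D and an admissible f. There are positive constants c, C, N₀ and E₀ such that, for all q ≥ 1, N ≥ N₀ and E ≥ E₀,*

$$c\,\frac{E^DqB}{(\log 2q)^D}\le W\le C\,E^DqB\log 2q,\qquad B=\min\{N,q^D\}^{1-1/D}.$$

*For the layer giving the upper bound, training reduces to a triangular system with entries 0 and 1.*

Sections 3.1–3.3 prove that W = Θ(E^α). Sections 3.4 and 3.5 estimate α, and Section 3.6 proves Theorem 2.

### 3.1. Preliminaries

Put x₀ = 1. A *ratio flat of order k* is a subset of the positive orthant defined by at most k equations

$$x_i=c\,x_j,\qquad 0\le i,j\le D,\quad c>0.$$

A nonzero, finitely supported real function λ is *k-invisible* if

$$\sum_{x\in A}\lambda(x)p(x)=0$$

for every ratio flat A of order k and every polynomial p of degree at most r.

**Definition 1.** The number α is the least k ≥ 0 for which no k-invisible λ is supported on at most N points of $F_{q,\infty}^D$.

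A single point is a ratio flat of order D, so α ≤ D.

The upper bound on W follows quickly. By Definition 1, the functions 1_A·p, with A of order α, span all functions on any set of at most N samples. At most 2(D + 1)²q²E ratio equations have a solution in F^D. On this finite set, each ratio flat is the zero set of one affine function, namely a generic combination of its equations. Lemma A1 now gives

$$W\le2(r+1)\binom{D+r}{r}\bigl(2(D+1)^2q^2E\bigr)^{\alpha}.\tag{2}$$

### 3.2. Affine Hyperplanes at Random Exponents

The next lemma shows that arbitrary hyperplanes are essentially no more useful than ratio flats. For vectors e and m, write 2^e m for the vector with coordinates $2^{e_i}m_i$. Put e₀ = 0 and m₀ = 1.

**Lemma 1.** *Let g be affine, let Q, E′ and k be positive integers, and put*

$$n=D+1,\qquad\Lambda=2n^5\log(nQ).$$

*Choose e uniformly from {0, …, E′ − 1}^D. Except with probability at most (Λ/E′)^k, there is a forest on {0, …, D} with fewer than k edges such that, for m ∈ {1, …, Q}^D, the sign of g(2^e m) depends only on the ratios m_i/m_j along its edges. Signs take the values −1, 0 and 1.*

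**Proof.** Write $g(x)=\sum_{i=0}^Dw_ix_i$ and G = nQ. For a block J ⊂ {0, …, D}, let

$$u_J(m)=\sum_{i\in J}w_i2^{e_i}m_i .$$

Disjoint blocks J and J′ *collide* if, for some m ∈ {1, …, Q}^D, both sums are nonzero and

$$1/G\le|u_J(m)/u_{J'}(m)|\le G.$$

Start with singleton blocks. As long as a colliding pair exists, merge the first one in some fixed order. For each merge, record the least indices i ∈ J and j ∈ J′, together with the integer e_i − e_j. The recorded pairs form a forest whose components are the current blocks.

*Probability of k merges.* The earlier records determine the current blocks and all differences of exponents within each block. They therefore determine the linear forms $2^{-e_i}u_J$ and $2^{-e_j}u_{J'}$.

By Lemma A2, the logarithms of the nonzero absolute values of each form lie in at most n intervals of length (n + 1) log G. A collision thus confines e_i − e_j to at most n² intervals of length 2(n + 2) log G. Since n ≥ 3, these contain at most 4n³ log G integers.

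There are at most n²/2 pairs of blocks, so each record has at most Λ possibilities given the earlier ones. A sequence of k records prescribes differences of exponents along a forest with k edges. Root each tree, at 0 if it contains 0. The k non-root exponents are then determined by the roots, so the sequence has probability at most E′^(−k). Hence k merges occur with probability at most (Λ/E′)^k.

*Signs after fewer than k merges.* No two final blocks collide. Suppose m and m′ have the same ratios along the forest. Then, for each block,

$$u_J(m')=\sigma_Ju_J(m),\qquad 1/Q\le\sigma_J\le Q.$$

If all block sums vanish, both values of g are zero. Otherwise, let J maximize |u_J(m)|. Its absolute ratio to each other nonzero block sum exceeds G at m. At m′, the ratio exceeds G/Q² ≥ 1/G. As there is no collision, it again exceeds G.

There are fewer than G other blocks. At both points, g therefore has the sign of u_J(m). □

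### 3.3. The Lower Bound

**Lemma 2.** *Let k ≥ 1, and let λ be (k − 1)-invisible. Suppose its support has at most N points and lies both in $F_{q,L+1}^D$ and in σ{1, …, Q}^D for some σ > 0. Then, for E > L,*

$$W\ge\frac1\kappa\left(\frac{E-L}{\Lambda}\right)^k.\tag{3}$$

**Proof.** The activation can be written as

$$f(t)=p_-(t)+\sum_\beta\bigl(p_\beta(t)1_{t>\beta}+c_\beta1_{t=\beta}\bigr),\tag{4}$$

where β runs over the breakpoints and deg p_β ≤ r. Apply Lemma 1 with E′ = E − L to the κW affine functions σw_j·x + b_j − β. If (3) fails, some e is exceptional for none of them.

Fix this e. On the support of λ, every term of f(w_j·2^e x + b_j) in (4) is a linear combination of functions 1_A(x)p(x), with A of order k − 1 and deg p ≤ r. The same is true of a constant. Consequently, every network output Φ satisfies

$$\sum_x\lambda(x)\Phi(2^ex)=0.\tag{5}$$

The points 2^e x belong to F^D, and (5) prevents them from receiving arbitrary outputs. □

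If α ≥ 1, Definition 1 supplies an (α − 1)-invisible λ that does not depend on E. Its coordinates are positive integers, so Lemma 2 gives W = Ω(E^α). If α = 0, use W ≥ 1. Together with (2), this proves W = Θ(E^α).

### 3.4. At Most 2^D Samples

For a nonempty I ⊂ {1, …, D}, let τ_I be the operator that doubles the arguments of a function indexed by I. These operators commute. Applying a polynomial in them and evaluating at a base point defines a weighted set λ.

#### 3.4.1. Lower Bound on α

Let d = ⌊log N⌋ ≤ D. Use the operator

$$\prod_{i=1}^d(\tau_{\{i\}}-1)$$

at the base point (q, …, q). Its support has 2^d points.

A flat of order k involves at most 2k coordinates. If d − 2k ≥ r + 1, its indicator is independent of r + 1 of the first d coordinates. The differences in those coordinates annihilate every polynomial of degree at most r. Thus λ is k-invisible, and α ≥ ⌈(d − r)/2⌉.

For the lower bound in (1), take d = 2k and absorb the other, constant coordinates into the biases. Then apply Lemma 2 in dimension 2k with L = 1, σ = q and Q = 2.

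#### 3.4.2. Upper Bound on α

Let 𝒱 be the span of the indicators of ratio flats of order 1. It contains the constants. A product of k members of 𝒱 is a linear combination of indicators of flats of order k.

**Lemma 3.** *If S is a set of positive vectors with 1 ≤ |S| ≤ 4^k, some product of at most k members of 𝒱 is nonzero at exactly one point of S.*

**Proof.** First suppose that every coordinate takes at most two values on S. In this case, the weaker assumption |S| < 2·4^k suffices. Repeatedly choose a nonconstant coordinate and keep its rarer value. After at most 2k steps, one point remains.

Group the chosen coordinates in pairs. For a pair with values a < a′ and b < b′, the equation x_i/x_j = a′/b selects only the corner (a′, b). Its indicator, the single-coordinate indicators and the constant span all functions on the four corners. One member of 𝒱 therefore handles each pair.

For general S, use induction on k. The case k = 0 is trivial. If some member of 𝒱 has a nonempty support in S of size at most |S|/4, use it as one factor and apply induction to that support.

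Otherwise, every nonempty such support has more than |S|/4 points. Each coordinate then takes at most three values. By the first case, we may assume that some x_i takes exactly three. Let A ⊂ S be the set where x_i is largest. The other two level sets each have more than |S|/4 points, so |A| < |S|/2.

For j ≠ i, let A_j ⊂ A be the set where x_j equals its minimum over S. It is cut out of S by the single equation

$$x_i/x_j=\max_Sx_i\big/\min_Sx_j .$$

If A_j is nonempty, then |A_j| > |S|/4, and hence |A ∖ A_j| < |S|/4. The indicator of A ∖ A_j agrees on S with a member of 𝒱, so A = A_j.

Thus, on A, each coordinate either is constant or omits its minimum over S. In both cases it takes at most two values. Use 1_A as one factor and apply the first case to A, which has fewer than 2·4^(k−1) points. □

Applied to the support of λ, Lemma 3 shows that no k-invisible λ has at most 4^k points. Together with (2), this completes Theorem 1(a).

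### 3.5. At Least 2^D Samples

For 1 ≤ t ≤ D, put

$$b_t=\sum_{s=0}^{t-1}\binom{D-1}{s},\qquad\Delta_t=\prod_{1\le|I|\le t}\ \prod_{a=0}^r(\tau_I-2^a).$$

**Lemma 4.** *At any positive base point, Δ_t defines a k-invisible weighted set whenever D − k > D/(t + 1). Consequently,*

$$N\ge\bigl(1+(r+1)b_t\bigr)^D\quad\Longrightarrow\quad D-\alpha\le D/(t+1).$$

**Proof.** The operator is a nonzero polynomial in the single-coordinate doublings. Its degree in each is (r + 1)b_t, which gives the bound on the support.

The equations of a flat A of order k form a graph on {0, …, D}. At least D − k components avoid 0. Under the stated assumption, one such component I has at most t vertices, and τ_I preserves 1_A.

For deg p ≤ r, the function 1_A·p is therefore a sum of eigenfunctions of τ_I with eigenvalues among 1, 2, …, 2^r. It is annihilated by Δ_t. □

For the converse, let R(d, t) be the number of chambers into which ℝ^d is divided by the hyperplanes

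$$\sum_{i\in I}z_i=0,\qquad1\le|I|\le t.$$

This number is nondecreasing in d.

**Lemma 5.** *If 1 ≤ d ≤ D and N < R(d, t), then D − α ≥ ⌊(D − d)/t⌋ + 1.*

**Proof.** Use the coordinates y_i = log x_i, so that ratio equations prescribe differences.

Consider a nonempty set S of at most N points in dimension at least d. Some line with direction 1_I, where 1 ≤ |I| ≤ t, meets S in exactly one point. Indeed, suppose not. Then, for each y ∈ S, the open convex cone

$$\{z:\ z\cdot y>z\cdot y'\text{ for all }y'\in S\setminus\{y\}\}$$

avoids every hyperplane z·1_I = 0. Each cone lies in one chamber, and their union is dense. Hence |S| ≥ R(d, t), a contradiction.

Now take a nonzero λ on at most N points, and choose such a line for its support. Impose the |I| − 1 equations that fix the differences within I to their values on this line. Sum λ over the coordinates in I, subject to these equations. The result is a nonzero function of the remaining coordinates, supported on at most N points.

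Repeat while at least d coordinates remain. This takes j ≥ ⌊(D − d)/t⌋ + 1 steps. Finally, fix any remaining coordinates at a point where the last function is nonzero. Altogether, D − j equations define a flat on which λ has nonzero sum. Thus α ≤ D − j. □

**Proof of Theorem 1(b).** Put h = (log N)/D = D/u and ρ = log 2u. Both are at least 1, and 1 ≤ u ≤ D.

For the upper estimate, let t = ⌊D/(Cuρ)⌋, with C large in terms of r. If t = 0, the inequality D − α ≤ D suffices. Otherwise, t ≤ h/(Cρ) and D/t ≤ C(2u)². Since b_t ≤ (3D/t)^t,

$$\log\bigl(1+(r+1)b_t\bigr)\le t\bigl(\log(3(r+2)C)+2\rho\bigr)\le h.$$

Lemma 4 gives D − α ≤ Cuρ, as required.

For the lower estimate, assume u ≥ 2·136². Smaller values of u are covered by D + 1 − α ≥ 1. Put a = ⌊D/4⌋ and s = ⌈16h/ρ⌉. Then a ≥ D/8 and s ≤ 17h, so

$$a/s\ge u/136\ge\sqrt{2u}.$$

Fix generic z₁, …, z_a. Each of a further coordinates can be placed independently in any interval cut out by the negatives of their s-term subset sums. Different choices give different chambers. This is the standard argument for counting threshold functions [13], and it yields

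$$R(2a,s+1)>\binom as^a\ge(a/s)^{sa}\ge2^{\rho sa/2}\ge2^{hD}=N.$$

Lemma 5 now gives

$$D-\alpha\ge\frac{D}{2(s+1)}\ge\frac{\min\{D,u\rho\}}{36}.\qquad\square$$

**Proof of Theorem 1(c).** Take d = t = D in Lemmas 4 and 5. The least N with α = D lies between

$$R(D,D)\quad\text{and}\quad\bigl(1+(r+1)2^{D-1}\bigr)^D.$$

The number R(D, D) counts the chambers of the resonance arrangement. It satisfies log R(D, D) = (1 + o(1))D², as deduced in [14] from Zuev's theorem [15]. The logarithm of the upper bound has the same asymptotics. □

### 3.6. The Contribution of the Mantissa

In this section, constants depend only on D and f.

#### 3.6.1. Lower Bound in Theorem 2

Put

$$L=(r+1)2^{D-1},\qquad K=(L+1)^D,\qquad P=\binom{D+r}{r},$$

and take N₀ = K(2P)^D and E₀ = 2L.

For m ∈ {q, …, 2q − 1}^D, let λ_m be the weighted set given by Δ_D at m. It is (D − 1)-invisible and is supported on points 2^γ m with γ ∈ {0, …, L}^D. Different vectors m give disjoint supports. All supports lie in {1, …, Q}^D for Q = 2^(L+1)q, so Λ = O(log 2q).

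If q < 2P, then qB is bounded and Lemma 2 proves the claim. Otherwise, let

$$s=\min\{q,\lfloor(N/K)^{1/D}\rfloor\}\ge2P.$$

Place a regular array of ⌊q/s⌋^D disjoint cubes, with s lattice points per side, in {q, …, 2q − 1}^D. Choose one cube T uniformly. Independently, choose e uniformly from {0, …, E − L − 1}^D.

The sets 2^e supp λ_m, for m ∈ T, are disjoint and contain at most Ks^D ≤ N samples in total. They can receive arbitrary outputs. Therefore, as φ runs over the hidden neurons, the functions

$$m\longmapsto\sum_x\lambda_m(x)\varphi(2^ex)\tag{6}$$

span a space of dimension s^D on T. The output bias contributes zero to (6).

Split each neuron by (4). Its polynomial part also contributes zero. For each of the κW breakpoint terms, there are three cases.

1. If e is not exceptional in Lemma 1 with k = D, the term contributes zero.
2. If its affine function has constant sign on each cube 2^(e+γ)T, the term contributes a polynomial in m of degree at most r.
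3. If neither holds, the term contributes at most one additional dimension.

The polynomials span at most P dimensions. At least s^D − P ≥ s^D/2 terms must therefore fall under the third case.

A hyperplane meets the convex hulls of at most D cubes in each column of the array along its largest coefficient. For a given term, the third case thus has probability at most

$$\left(\frac{\Lambda}{E-L}\right)^D\frac{KD}{\lfloor q/s\rfloor}.$$

Taking expectations gives W ≥ c(E/log 2q)^D·q·s^(D−1). Since s^(D−1) = Ω(B), the lower bound follows. □

#### 3.6.2. Construction for Theorem 2

A *slab* is the region between two parallel hyperplanes. The aim is a fixed family of slabs such that every nonempty S ⊂ F^D with |S| ≤ N meets some slab in exactly one point. The method is random isolation, as in [16].

*Choosing an exponent vector.* Let n_e count the points of S with exponent vector e. Choose e to maximize $n_e2^{-\sum_ie_i}$, and rescale S by 2^(−e). Let X be the set of rescaled points in [q, 2q)^D, and put n = |X|. Then 1 ≤ n ≤ min{N, q^D}.

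Let Y be the set of rescaled points in [0, 5Dq]^D. Their original exponents satisfy e′_i ≤ e_i + log 5D. By the choice of e,

$$|Y|\le n\sum_{e'}2^{\sum_i(e'_i-e_i)}\le(10D)^Dn.\tag{7}$$

*Rounding.* Put η = c₁/B, where c₁ ≤ 1 is a small constant. Let δ be a power of two with η/(8D) < δ ≤ η/(4D). Round the coordinates of Y down to multiples of δ, obtaining Ŷ.

Fix x ∈ X and use the maximum norm. Points of Y within distance q/2 of x have all coordinates at least q/2. They lie in ½ℤ^D and are unchanged by rounding. The j-th nearest of them, other than x, has distance at least j^(1/D)/6. All other points remain at distance at least q/4.

In particular, no other point is rounded to x. Moreover, (7) and n ≤ q^D give

$$\sum_{y\in\hat Y\setminus\{x\}}\frac1{\|x-y\|_\infty}\le12|Y|^{1-1/D}+\frac{4|Y|}{q}\le C_1B,\tag{8}$$

where C₁ does not depend on c₁.

*Random slabs.* Choose v uniformly in [1, 2]^D and, independently, a uniformly in [0, 4Dq]. Consider the slab a < v·z < a + η. It contains no positive point outside [0, 5Dq]^D.

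Say that the slab *serves* (X, Ŷ) if it contains some x ∈ X for which

$$|v\cdot(x-y)|\ge2\eta\quad\text{for all }y\in\hat Y\setminus\{x\}.\tag{9}$$

Rounding changes v·y by at most η/2. A serving slab therefore meets the rescaled set S only at x.

For one y, inequality (9) fails with probability at most 4η/‖x − y‖∞. By (8), all these inequalities hold with probability at least 1/2 when c₁ is small enough. Given v, the slab contains x with probability η/(4Dq). The resulting events for different x are disjoint, so the slab serves the pair with probability at least nη/(8Dq).

Since 1/δ = O(q^D), bound (7) shows that at most exp(C₂n log 2q) pairs with |X| = n can arise. A union bound over these pairs and over n ≥ 1 shows that O(qB log 2q) independent slabs serve all of them with positive probability. Take a rescaled copy of this family for each of the E^D exponent vectors.

*Output weights.* Given the samples, repeatedly choose a slab containing exactly one remaining sample and remove that sample. In the order of removal, the incidence matrix of these slabs and samples is triangular with unit diagonal. By Lemma A1, each slab indicator is a fixed combination of 2(r + 1) neurons. Solving the triangular system gives the output weights. □

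### 3.7. Comments and Extensions

**Remark 1.** The bound (3) also holds for binary classification with strictly signed outputs. By (5), the network cannot have the sign of λ(x) at every point 2^e x.

**Remark 2.** Randomness does not avoid (3). Suppose a layer with at most half that many neurons is drawn from any data-independent distribution. Averaging over e gives one labelled sample set on which it fails with probability at least 1/2.

**Remark 3.** One hidden layer serves any number of outputs, since the output neurons are trained separately. The lower bounds also hold for any larger input set, such as one containing signs, zero or subnormal numbers.

**Remark 4.** In the terminology of [9], the least width of a layer that is moment-injective on signed measures with at most n atoms in F^D is W or W + 1, where N = 2n. The possible extra neuron replaces the output bias.

## 4. Results

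### 4.1. A Six-Point Example

Give weight +1 to (4, 4), (2, 1) and (1, 2), and weight −1 to (1, 1), (4, 2) and (2, 4). Multiply all points by q. The weights sum to zero on every horizontal line, every vertical line and every line through the origin. This weighted set is therefore 1-invisible for r = 0.

Thus, six samples in the plane already require Θ(E²) fixed Heaviside neurons. For fixed q, this is the order of a lookup table for all of F². With trained biases, five neurons suffice [1].

### 4.2. Comparison with Trained Biases

Table 1 evaluates Theorem 1(a) and Lemma 4 at three problem sizes used in [1]. The last two columns give orders of growth in E for fixed q. They are not measurements.

**Table 1.** Hidden neurons with trained and fixed biases.

| D | N | Trained biases [1] | Fixed Heaviside layer | Fixed ReLU layer |
|---|---|---|---|---|
| 2 | 3000 | 2999 | Θ(E²) | Θ(E²) |
| 30 | 100 | 99 | Θ(E³) or Θ(E⁴) | Θ(E³) or Θ(E⁴) |
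| 50 | 3000 | 2999 | Θ(E⁶) | Θ(E⁵) or Θ(E⁶) |

## 5. Discussion

Mantissa bits and exponent bits have different costs. In the range of Theorem 2 with N ≤ q^D, the width is linear in q up to logarithmic factors, whereas it grows as the D-th power of E. The number of values per coordinate therefore does not determine the width.

Some restriction on the activation is necessary, since O(N) fixed analytic non-polynomial neurons suffice in exact arithmetic [9]. Heaviside, ReLU and tanh share the same bound in [1], but they separate once the biases are fixed.

Some gaps remain. The integer α is characterized for all parameters, but is not evaluated exactly in every case. The bounds in Theorem 2 differ by a factor O((log 2q)^(D+1)), and its slab family is obtained by an existence argument. The constants have not been optimized for standard formats. Nothing is claimed about networks that exploit rounding in their own arithmetic.

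## 6. Conclusions

For admissible piecewise polynomial activations in exact arithmetic, this article determines the cost of making the whole hidden layer depend only on a floating-point input format.

- For fixed N, D and q, the least width grows as an integer power of E. Tests of coordinate ratios, multiplied by polynomials of degree at most r, attain this order.
- For N ≤ 2^D, the power is ½ log N up to an additive constant depending on the degree of the activation.
- The power first reaches D at N = 2^((1+o(1))D²). From then on, the width has the same order in E as a complete lookup table.

## Appendix A

**Lemma A1.** *Let f be admissible of degree r, and let Z ⊂ ℝ^D be finite.*

*(i) For each affine g, there are $2(r+1)\binom{D+r}{r}$ neurons whose span on Z contains $1_{g=0}\,p$ for every polynomial p of degree at most r.*

*(ii) On Z, the indicator of any slab is a linear combination of 2(r + 1) neurons.*

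**Proof.** (i) Choose a piece p* for which H = p* − p₊ is nonzero of degree r. Let ℓ be an affine function mapping Z into the open interval of this piece. Choose ε > 0 smaller than every nonzero value of |g| on Z.

For all sufficiently large T, the expression

$$f(Tg+\ell)-f\bigl(T(g+\varepsilon)+\ell\bigr)$$

is, at each point of Z, a polynomial in T of degree at most r. Its constant term is H(ℓ) where g = 0, and zero elsewhere. Lagrange extrapolation from r + 1 large values of T expresses $1_{g=0}H(\ell)$ using 2(r + 1) neurons.

The permitted functions ℓ form a nonempty open set, and H(ℓ) depends polynomially on their coefficients. The span of these polynomials is therefore the same as for all affine ℓ. Differentiating H(w·x + b) with respect to w at w = 0 gives each monomial of degree j ≤ r, multiplied by $H^{(j)}(b)$. This factor is nonzero for suitable b. Hence the span contains all polynomials of degree at most r, and a basis of $\binom{D+r}{r}$ permitted functions H(ℓ) can be chosen.

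(ii) Adjust the boundaries so that the slab is a < g < b and neither boundary meets Z. Choose c with p₊(c) ≠ p₋(c). The same extrapolation, applied to

$$f\bigl(T(g-a)+c\bigr)-f\bigl(T(g-b)+c\bigr),$$

gives p₊(c) − p₋(c) times the indicator of the slab. □

## Appendix B

The following elementary fact is related to the decomposition of a real vector into scales by Frank and Tardos [17].

**Lemma A2.** *Let t ∈ ℝ^n and Γ = (nQ)^(n+1). The nonzero values |t·m|, for integer vectors m with ‖m‖∞ ≤ Q, lie in at most n intervals of the form [s/Γ, s].*

**Proof.** Let s₁ be the largest value, and let s_{j+1} be the largest nonzero value below s_j/Γ. Suppose s_{n+1} exists. By Cramer's rule, the corresponding n + 1 vectors satisfy a nontrivial integer relation with coefficients of absolute value at most (nQ)^n.

Let j be the first index with a nonzero coefficient, and take the scalar product of the relation with t. If j = n + 1, this gives s_j = 0. Otherwise, it gives

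$$s_j\le n(nQ)^ns_{j+1}<s_j.$$

Both are impossible. □

## References

1. Kacur, J. Algebraic zero error training method for neural networks achieving least upper bounds on neurons and layers. *Computers* **2022**, *11*, 74.
2. Huang, S.-C.; Huang, Y.-F. Bounds on the number of hidden neurons in multilayer perceptrons. *IEEE Trans. Neural Netw.* **1991**, *2*, 47–55.
3. Huang, G.-B.; Babri, H.A. Upper bounds on the number of hidden neurons in feedforward networks with arbitrary bounded nonlinear activation functions. *IEEE Trans. Neural Netw.* **1998**, *9*, 224–229.
4. Baum, E.B. On the capabilities of multilayer perceptrons. *J. Complex.* **1988**, *4*, 193–215.
5. Bubeck, S.; Eldan, R.; Lee, Y.T.; Mikulincer, D. Network size and weights size for memorization with two-layers neural networks. arXiv:2006.02855, 2020.
6. Huang, G.-B.; Zhu, Q.-Y.; Siew, C.-K. Extreme learning machine: Theory and applications. *Neurocomputing* **2006**, *70*, 489–501.
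7. Karhadkar, K.; Murray, M.; Montúfar, G. Bounds for the smallest eigenvalue of the NTK for arbitrary spherical data of arbitrary dimension. arXiv:2405.14630, 2024.
8. Becchetti, L.; Russo, M.; Skorupinski, R. Dimension-free rank lifting from random hyperplane arrangements. arXiv:2609.39855, 2026.
9. Amir, T.; Gortler, S.J.; Avni, I.; Ravina, R.; Dym, N. Neural injective functions for multisets, measures and graphs via a finite witness theorem. *NeurIPS* **2023**; arXiv:2306.06529.
10. Berendsohn, B.A.; Kozma, L. Geometric group testing. arXiv:2004.14632, 2020.
11. Matoušek, J.; Přívětivý, A.; Škovroň, P. How many points can be reconstructed from k projections? *SIAM J. Discrete Math.* **2008**, *22*, 1605–1623.
12. Park, Y.; Hwang, G.; Lee, W.; Park, S. Expressive power of floating-point neural networks with arbitrary reduction orders and inexact activation implementations. arXiv:2605.28704, 2026.
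13. Muroga, S. *Threshold Logic and Its Applications*; Wiley: New York, 1971.
14. Gutekunst, S.C.; Mészáros, K.; Petersen, T.K. Root cones and the resonance arrangement. *Electron. J. Comb.* **2021**, *28*, P1.12.
15. Zuev, Yu.A. Asymptotics of the logarithm of the number of threshold functions of the algebra of logic. *Sov. Math. Dokl.* **1989**, *39*, 512–513.
16. Komlós, J.; Greenberg, A.G. An asymptotically fast nonadaptive algorithm for conflict resolution in multiple-access channels. *IEEE Trans. Inf. Theory* **1985**, *31*, 302–306.
17. Frank, A.; Tardos, É. An application of simultaneous Diophantine approximation in combinatorial optimization. *Combinatorica* **1987**, *7*, 49–65.
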